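# Constant-factor motion planning for well-separated fleets at every coupling parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of moving a fleet of robots can be measured by the $\ell^p$ combination of their metrics. This gives total distance at $p=1$, completion time at $p=\infty$, and a root of the energy in between. We consider any number of labeled identical robots in a geodesic space that is Ahlfors regular of dimension $Q>1$ on small scales. The starts, and likewise the goals, must be separated by a fixed large multiple of the robot size. We prove that the optimal collision-free cost is comparable to the value of a convex program on a single-robot roadmap: displacement plus the $\ell^p$ norms of congestion and dilation. The constants do not depend on the number of robots, on $p$, or on the large-scale shape of the space. This extends the Leighton–Maggs–Rao bound from $p=\infty$ to all $p$, and gives a randomized constant-factor approximation in time polynomial in the roadmap size. For $p>1$ and complete spaces regular at all scales, we deduce that collision avoidance costs a bounded factor exactly when the space supports the Poincaré inequality with the conjugate exponent. We also treat Reeds–Shepp fleets in the empty plane and fleets in the Sierpinski gasket.

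**Index Terms.** Multi-robot motion planning, approximation algorithms, packet routing, metric measure spaces, Poincaré inequality.

## I. Introduction

This paper shows that a well-separated fleet can be planned to within a constant factor of the optimal cost without searching its joint state space. The factor is the same for every fleet size and every $\ell^p$ coupling of the robots.

### A. Multi-vehicle motion planning

Lukyanenko and Soudbakhsh [1] model one robot by a geodesic space with an Ahlfors-regular measure of dimension $Q$. They model $m$ robots by the product space with an $\ell^p$ metric, and extend the convergence guarantees of PRM\* and RRT\* [2], [3] to this setting. The planners then sample a space of dimension $mQ$, so the guarantees do not give an efficient method for large fleets.

Coordination is PSPACE-hard in general [4], and efficient algorithms usually assume some room around the starts and goals. Under such assumptions, constant factors are known at the two extreme couplings. For $p=1$, Agarwal, Geft, Halperin and Taylor [5], building on [6], give a constant-factor approximation for discs among polygonal obstacles; see [7] for other separation regimes. For $p=\infty$, Demaine et al. [8] achieve time proportional to the largest displacement, in rectangular grids and in the empty plane. Bounded grid domains are studied in [9]. We know of no earlier constant-factor guarantee for $1<p<\infty$, even in the empty plane.

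The intermediate range, which includes kinetic energy at $p=2$, has a difficulty of its own. At $p=1$ the robots may move one at a time, and at $p=\infty$ they may all move at top speed. In between, fast and slow robots have to share the space, each at roughly its own speed. Moving them one speed class at a time adds up the costs of the classes, whereas the optimum may be only the $\ell^p$ norm of those costs.

Our first contribution, Theorem II.2, determines the optimal cost up to a constant factor for all $1\le p\le\infty$, and gives a planner that attains it. We need more separation than [5] and [8] do. In return, the result holds in every space of the kind considered in [1] with $Q>1$, including spaces with bottlenecks.

### B. Congestion, dilation, and geometry

Leighton, Maggs and Rao [10] proved that packets with prescribed paths can be delivered with bounded queues in time $O(\text{congestion}+\text{dilation})$; see also [11], [12]. Srinivasan and Teo [13] chose the paths by linear programming. These results give the case $p=\infty$ of our theorem with little extra work. We use the first as a subroutine, and we also borrow its idea of random delays. Energy objectives have been studied for networks with speed scaling [14] and, in connection with Shnirelman's inequality, for a divisible fluid in a grid of pipes [15]. Those models do not involve solid bodies that must avoid one another.

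Our second contribution uses Theorem II.2 to compare the collision-free optimum with the distance that ignores collisions. For complete spaces regular at all scales and $p>1$, their ratio is bounded on well-separated problems exactly when the space supports a Poincaré inequality with exponent $p/(p-1)$. So the choice of $p$ can decide whether collisions cost a bounded or an unbounded factor.

### C. Outline of the paper

Section II states the problem, the algorithm and the main theorem, and then proves the theorem. The central part is Section II-F, which schedules robots of different speeds together. Section III proves the Poincaré criterion and treats Euclidean, Reeds–Shepp and fractal fleets.

## II. Algorithm and Approximation Guarantee

### A. Mathematical Preliminaries

Let $(X,d)$ be a geodesic metric space, thought of as the free space of one robot with its intrinsic distance. Balls $B(x,r)$ are open. We write $\ell(\gamma)$ for the length of a curve and $\ell(\gamma;B)$ for the length it spends in $B$.

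The joint space $X^m$ has the metric $d_p(a,b)=\|(d(a_i,b_i))_i\|_p$. A configuration is *$\delta$-separated* if $d(x_i,x_j)\ge\delta$ for all $i\ne j$. A Lipschitz trajectory $\Gamma=(\gamma_1,\dots,\gamma_m)$ has length
$$\ell_p(\Gamma)=\int\big\|(|\gamma_i'(t)|)_i\big\|_p\,dt,$$
where $|\gamma_i'|$ is the metric speed. For $p<\infty$, its *energy* is $\mathcal E=\sum_i\int|\gamma_i'|^p\,dt$. If the motion takes time $\tau$, then
$$\ell_p(\Gamma)\le\tau^{1-1/p}\mathcal E^{1/p},\qquad \mathcal E\le(\text{total distance})\cdot(\text{top speed})^{p-1}.\tag{1}$$

We use two known results.

**Packet routing** [10]–[12]. There is an absolute constant $K_0$ with the following property. Suppose packets have simple paths of at most $T$ edges in a directed graph, with at most $T$ paths on each edge. Then they can be delivered in $K_0T$ steps, with at most one packet crossing each edge per step and at most $K_0$ queued at each edge. Packets that have not started or have arrived are not counted as queued. The schedule can be found in expected polynomial time.

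**Local lemma** [16]. Suppose each of finitely many events is determined by some of a family of independent variables, has probability at most $\pi$, and shares variables with at most $k$ events, itself included. If $e\pi k\le1$, then an outcome avoiding all the events exists, and resampling finds it in expected polynomial time.

### B. Assumptions, Algorithm, and Guarantee

**Problem 1.** Given $a,b\in X^m$, a robot size $\delta>0$ and $1\le p\le\infty$, find a short *plan*, that is, a trajectory of $\delta$-separated configurations from $a$ to $b$. Let $\mathrm{Opt}_p$ be the infimum of $\ell_p$ over all plans.

Below, $\kappa>0$ is a constant depending only on $Q$ and $C_0$, fixed in Section II-D. We put $s=\delta/\kappa$.

**Assumptions 1.**

1. $X$ is geodesic and has a Borel measure $\mu$ with $C_0^{-1}r^Q\le\mu(B(x,r))\le C_0r^Q$ for all $x$ and all $0<r\le r_0$.
2. $Q>1$.
3. Each of $a$ and $b$ is $10s$-separated, and $10s\le r_0$.

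Nothing is assumed about scales above $10s$. The second condition cannot be dropped, since robots on a line cannot pass each other.

**Definition II.1.** A *roadmap* is a maximal $s$-separated set $V\subset X$ containing the goals $b_i$, with edges between points at distance at most $3s$. Robot $i$ is a *mover* if $d(a_i,b_i)\ge3s$. For each mover, fix $\alpha_i\in V$ with $d(\alpha_i,a_i)<s$.

A *routing* gives each mover a random simple path $P_i$ from $\alpha_i$ to $b_i$, taking finitely many values. Let $|P_i|$ be its number of vertices. The *dilation* and *congestion* of the routing are the vectors
$$D_i=\mathbb E|P_i|,\qquad c(v)=\sum_i\mathbb P(v\in P_i).$$
Set $\Phi_p=\inf\big(\|D\|_p+\|c\|_p\big)$, the infimum being over all routings.

This is a convex program. Its variables are unit flows from $\alpha_i$ to $b_i$, and $D$ and $c$ are linear in them. Decomposing the flows into paths and discarding cycles recovers a routing.

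**Algorithm 1.**

1. Find a routing with $\|D\|_p+\|c\|_p\le2\Phi_p$.
2. Send the non-movers to their goals and the movers onto the roadmap.
3. Deliver the movers with short routes, as in Section II-E.
4. Deliver the remaining movers using random timetables, as in Section II-F.

**Theorem II.2.** *There is a constant $C$, depending only on $Q$ and $C_0$, such that under Assumptions 1, for all $m$ and all $1\le p\le\infty$,*
$$C^{-1}\,\mathrm{Opt}_p\ \le\ d_p(a,b)+s\,\Phi_p\ \le\ C\,\mathrm{Opt}_p .\tag{2}$$
*If $V$ is finite, Algorithm 1 returns a plan of expected length at most $C\,\mathrm{Opt}_p$. Given the roadmap and the local maneuvers of Section II-D, its expected running time is polynomial in $|V|$.*

The local maneuvers consist of a bounded number of points and geodesics per vertex, and depend only on the geometry of $X$ near that vertex. Note also that $m\le|V|$.

For the rest of Section II we rescale $d$ and $\mu$ so that $s=1$ and $\delta=\kappa$. This does not change $C_0$. The letter $C$ denotes varying constants that depend only on $Q$ and $C_0$.

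Call two vertices *near* if their distance is at most $9$. By volume comparison, at most $\Delta$ vertices are near any vertex, itself included, for a constant $\Delta\ge2$. Let $\rho$ be the graph distance for the nearness relation, and put $\Lambda=2\Delta$. At most $\Delta^k$ vertices lie within $\rho$-distance $k$ of a vertex $v$, so
$$\sum_u\Lambda^{-\rho(u,v)}\le2.\tag{3}$$
The words "adjacent", "path" and "connected" always refer to roadmap edges. A depth-first traversal shows that at most $\Delta^{2n}$ connected sets of size $n$ contain a given vertex.

### C. The lower bound

**Lemma II.3.** *Every rectifiable curve $\gamma$ from $a_i$ to $b_i$, where $i$ is a mover, gives a simple path $P$ from $\alpha_i$ to $b_i$ such that $|P|\le2\ell(\gamma)$ and $\ell(\gamma;B(v,2))\ge1$ for all $v\in P$.*

*Proof.* Mark at most $\ell(\gamma)+2\le2\ell(\gamma)$ points of $\gamma$, including its ends, at arclength gaps of at most $1$. Replace each by a vertex at distance less than $1$, using $\alpha_i$ and $b_i$ at the ends. Consecutive vertices are equal or adjacent. Now erase loops. Since $\ell(\gamma)\ge3$, each marked point is an end of an arc of length $1$, and this arc lies in the ball of radius $2$ about the corresponding vertex. ∎

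The same marking shows that the roadmap is connected.

**Lemma II.4.** *Every plan $\Gamma$ satisfies $d_p(a,b)+\Phi_p\le C\ell_p(\Gamma)$.*

*Proof.* Clearly $d_p(a,b)\le\ell_p(\Gamma)$. Apply Lemma II.3 to the movers' curves. Minkowski's inequality gives $\|D\|_p\le2\ell_p(\Gamma)$. Moreover,
$$c(v)\le\int\sum_i\mathbf 1\{\gamma_i(t)\in B(v,2)\}\,|\gamma_i'(t)|\,dt .$$
At each time, the matrix of indicators has row sums at most $C$, because the robots are $\kappa$-separated. Its column sums are at most $\Delta$. Its norm on $\ell^p$ is therefore at most $C$ for every $p$. Minkowski's inequality now gives $\|c\|_p\le C\ell_p(\Gamma)$. ∎

**Remark II.5.** The same proof works for trajectories that are only $\delta/\beta$-separated, with $C$ depending also on $\beta$. So Theorem II.2 holds for any collision rule under which $\delta$-separated configurations are safe and safe configurations are $\delta/\beta$-separated. This covers Euclidean discs of diameter $\delta/\beta$ among obstacles, provided that free points at Euclidean distance below $\delta/\beta$ are at intrinsic distance below $\delta$.

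### D. Local maneuvers

Fix an integer $L$ with $2^{L/16}\ge\Lambda$, and let $K=4L$. In each ball $B(v,1/4)$, $v\in V$, choose the following *spots*:

- a goal spot, namely $v$ itself, and a start spot;
- $K$ *bays*, each paired with its own *exit*;
- $(K_0+1)\Delta$ *buffers*.

A maximal $\eta$-separated subset of this ball has at least $C_0^{-2}(4\eta)^{-Q}$ points. So all the spots can be chosen $\eta$-separated for some constant $\eta\le1/4$. Using $Q>1$, fix $\kappa\le\eta/2$ such that
$$5C_02^Q\kappa^{Q-1}<C_0^{-1}(\eta/4)^Q.\tag{4}$$

The next lemma lets blocking robots step aside, as in [5], [6].

**Lemma II.6.** *Suppose the robots occupy distinct spots. In any time $\tau>0$, a robot at a spot of $v$ can move to a vacant spot of $v$ or of an adjacent vertex, with all other robots ending where they began. The fleet stays $\kappa$-separated, speeds are at most $C/\tau$, the total distance is at most $C$, and all motion is within distance $4$ of $v$.*

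*Proof.* Let $\gamma$ be a geodesic between the two spots. Its length is less than $7/2$, so its $\kappa$-neighborhood is covered by $5/\kappa$ balls of radius $2\kappa$. By (4), every ball of radius $\eta/4$ contains a point outside this neighborhood.

Each other robot in the neighborhood moves along a geodesic to such a point within $\eta/4$ of its spot. There are at most $C$ of these robots, and the fleet stays $\eta/2$-separated while they move. The traveler then follows $\gamma$, and the others return. ∎

We call this a *move from $v$*. Moves from vertices that are not near each other take place at distance more than $1$ apart, so they can overlap in time.

**Lemma II.7.** *Suppose the robots occupy distinct spots. Some of them are given distinct vacant target spots, and simple paths from their current vertices to their target vertices. Assume that the targets are not buffers and that the buffers along the paths are vacant. Assume also that each path has at most $T$ vertices and each vertex lies on at most $T$ paths.*

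*Then these robots can reach their targets in any time $\tau>0$, using only moves from vertices of the paths. Speeds are at most $CT/\tau$, and the total distance is at most $C$ times the sum of the sizes of the paths.*

*Proof.* Follow the packet routing schedule, keeping queued robots in buffers. At the start of a step, a vertex holds at most $K_0\Delta$ queued robots, and at most $\Delta$ arrive during the step. So an arriving robot always finds a vacant buffer. Robots whose paths have a single vertex are handled in one extra step.

Each step has at most $C$ moves from any vertex. Color the vertices with $\Delta$ colors so that distinct near vertices get different colors. Each step then splits into $C$ batches of simultaneous moves. Give each batch equal time and apply Lemma II.6. ∎

We call this a *round with parameter $T$*. Two rounds can overlap in time if no vertex used by one is near a vertex used by the other.

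### E. The speed field and short routes

In step 2 of the algorithm, each non-mover follows a geodesic to its goal, and each mover follows a geodesic to the start spot of $\alpha_i$. They do so simultaneously and at constant speeds. Robot $i$ travels at most $\min\{3,d(a_i,b_i)\}$. Hence the fleet stays $4$-separated, and this step has length at most $d_p(a,b)$.

Assume there is a mover, and fix a routing. Condition each $P_i$ on having at most twice its expected size. This at most doubles the congestion. From now on, $c$ is the new congestion and $D_i$ is twice the old expected size, so that $|P_i|\le D_i$ always. Put $M=\|D\|_p+\|c\|_p$. We must deliver the movers with expected length at most $CM$.

Set $D(v)=D_i$ if $v=\alpha_i$, and $D(v)=0$ at all other vertices. Define the *speed field*
$$\omega(v)=\max_u\,\big(c(u)+D(u)\big)\,\Lambda^{-\rho(u,v)/p}.$$
Then
$$\omega\ge c,\qquad\omega(\alpha_i)\ge D_i,\qquad\omega(u)\le\Lambda^{\rho(u,v)/p}\omega(v),\qquad\|\omega\|_p\le2M,\tag{5}$$
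where the last bound follows from (3).

Call a mover *short* if $D_i\le p$, and *long* otherwise. For $p=\infty$ every mover is short and $\omega$ is constant.

**Lemma II.8.** *The short movers can be delivered with length at most $CM$.*

*Proof.* Put a short mover in class $k$ if $2^{k-1}<\omega(\alpha_i)\le2^k$. Its possible paths have at most $2^k$ vertices. By (5), each of their vertices satisfies
$$2^{k-1}/\Lambda<\omega(v)\le\Lambda2^k.\tag{6}$$

Draw the paths of class $k$ independently. A sum $Z$ of independent indicators satisfies $\mathbb E2^Z\le e^{\mathbb EZ}$. So the probability that more than $C_12^k$ of the paths contain a given vertex is at most $(2^{-C_1}e^\Lambda)^{2^k}$. This event shares variables with at most $\Delta^{2^{k+1}}$ events of the same kind. For a large constant $C_1$, the local lemma gives paths avoiding all these events. Class $k$ can then be delivered in one round with parameter $C_12^k$ and duration $1$.

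If paths of classes $k$ and $k'$ contain near vertices, then (5) and (6) give $2^{|k-k'|}<2\Lambda^3$. Choose a constant $J$ with $2^J\ge2\Lambda^3$, and run classes that are congruent modulo $J$ simultaneously. The total time is $J$.

For $p=\infty$ there is one class, and speeds are at most $CM$. For $p<\infty$, the energy is at most
$$\sum_iC\,|P_i|\,\big(C\omega(\alpha_i)\big)^{p-1}\le C^p\sum_i\omega(\alpha_i)^p\le C^pM^p .$$
Now apply (1). ∎

### F. Long routes

Let $p<\infty$ and $T=\lceil p\rceil$. Then $p\le T\le2p$, and $T<2D_i$ for every long mover. In this subsection, "robot" means long mover.

Each robot follows a random timetable that stops about once every $T$ vertices. Overcrowded stops overflow to nearby vertices, and nearby motions are then separated in time. Both repairs raise speeds, by factors that have exponential tails. Stopping only every $T\approx p$ vertices makes these tails thin enough for the final constant to be independent of $p$.

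#### 1) Timetables

Each robot independently makes three independent *draws*: its path $P_i$, an offset uniform in $\{1,\dots,T\}$, and a delay $\theta_i$ uniform in $[0,1]$. Its *stops* $y_0,\dots,y_n$ are the ends of $P_i$ and the vertices whose position along $P_i$ is congruent to the offset modulo $T$. There are at most $D_i/T+3\le7D_i/T$ stops.

Let $\tau_i(v)$ be the largest integer power of two not exceeding $T/(D_i+\omega(v))$. By (5),
$$\tau_i(u)\le2\Lambda^2\tau_i(v)\quad\text{whenever }\rho(u,v)\le T.\tag{7}$$
For the robot under discussion, abbreviate $\tau_j=\tau_i(y_j)$, with $\tau_{-1}=\tau_0$ and $\tau_{n+1}=\tau_n$. Then $\tau_j<2$ and $\sum_{j=0}^n\tau_j\le7$.

For $0\le j\le n+1$, put $\tilde t_j=\theta_i+2(\tau_0+\dots+\tau_{j-1})$. Let $t_j$ be $\tilde t_j$ rounded down to a multiple of $\min\{\tau_{j-1},\tau_j\}$. Then $t_j<t_{j+1}$, and
$$[t_j,t_{j+1}]\subset[\tilde t_j-\tau_j,\ \tilde t_j+2\tau_j].\tag{8}$$
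All these times lie in $[-2,15]$.

Cut $[t_j,t_{j+1})$ into half-open dyadic intervals of length $\min\{\tau_{j-1},\tau_j,\tau_{j+1}\}$. By (7) there are at most $6\Lambda^2$ of them. Each is called a *stay* at $y_j$.

At each endpoint of one of its stays, the robot makes a *hop*. A hop $h$ borders two stays, except that the first and last hops border one. It has the following data:

- its time $t_h$;
- its *leg*, the part of $P_i$ between the vertices of its stays, possibly a single vertex;
- the first vertex $v_h$ of the leg;
- the length $w_h$ of its shorter stay.

The time $t_h$ is a multiple of $w_h$. By (7),
$$w_h\ge\frac{T}{C\,(D_i+\omega(v_h))}.\tag{9}$$

For $A\subset V$, let $N_t(A)$ count the robots that have a stay at a vertex of $A$ whose closure contains $t$. Let $R_t(v)$ count the robots that have a hop at time $t$ whose leg contains $v$. Let $H_t(v)\ge R_t(v)$ count the hops $h$ whose leg contains $v$ and which satisfy $|t_h-t|<w_h$. Finally, put
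$$Y(v,t)=\max\Big\{0,\ \max_{A,u}\big(N_t(A)+R_t(u)-L|A|\big)\Big\},$$
where $A$ ranges over finite connected sets containing $v$, and $u\in A$.

**Lemma II.9.** *For all $v$ and $t$, we have $\mathbb EH_t(v)\le CT$. Moreover, conditionally on the draws of any one or two robots, $\mathbb E\,2^{Y(v,t)/2}\le C^p$.*

*Proof.* Fix a robot's path and offset, and suppose $v\in P_i$. Let $y_j$ be the last stop at or before $v$. At most $6\Lambda^2+1$ hops have $v$ on their leg. They all have $t_h\in[t_j,t_{j+1}]$ and $w_h\le\tau_j$. By (8) and the uniform delay, the robot contributes to $H_t(v)$ with probability at most $5\tau_j\le CT/\omega(v)$. Summing over robots and using $c\le\omega$ proves the first claim.

Similarly, given that $v$ is a stop, the robot contributes to $N_t(\{v\})$ with probability at most $3T/\omega(v)$. Unless $v$ is an end of its path, $v$ is a stop with probability $\mathbb P(v\in P_i)/T$. Each vertex is an end for at most two robots. Hence $\mathbb EN_t(A)\le5|A|$.

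Both $N_t(A)$ and $R_t(u)$ are sums of independent indicators. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\,2^{(N_t(A)+R_t(u))/2}\le e^{5|A|/2+CT}.$$
Summing over $A$ and $u$, and using $2^{L/2}\ge(2\Delta)^8$, we get
$$\mathbb E\,2^{Y(v,t)/2}\le1+e^{CT}\sum_{k\ge1}k\,\Delta^{2k}e^{5k/2}2^{-Lk/2}\le C^p .$$
Deleting two robots lowers $Y$ by at most $4$, and the remaining robots are independent of them. This proves the conditional bound. ∎

#### 2) Parking

We assign a bay to every stay, treating the stays in order of nonincreasing length. When a stay with interval $I$ at a vertex $y$ is treated, every earlier stay that meets $I$ contains $I$, because the intervals are dyadic.

Call a vertex *saturated* if all its bays have been assigned to such earlier stays. These stays belong to distinct other robots, and $|V|\ge m$, so an unsaturated vertex exists. Take a shortest path from $y$ to an unsaturated vertex, and call it the *search path* of the stay. At its last vertex, assign a bay not used by any earlier stay meeting $I$. Thus stays that overlap in time get different bays.

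The *footprint* $F_h$ of a hop is the union of its leg and the search paths of its stays. It is connected. Write $Y_h=Y(v_h,t_h)$.

**Lemma II.10.** *We have $|F_h|\le Y_h/L+8T$. Each vertex of $F_h$ lies in the footprints of at most $2Y_h+8LT$ hops with time $t_h$.*

*Proof.* Put $t=t_h$. Say that a stay has type $-$ if it contains all times just before $t$, and type $+$ if it contains all times just after $t$. Let $Z^\pm$ be the set of vertices all of whose bays are assigned to stays of type $\pm$.

For a stay of type $\pm$, every vertex of its search path except possibly the last belongs to $Z^\pm$. So if its bay lies in a connected component of $Z^\pm$, its own vertex lies in that component too. Stays of one type belong to distinct robots. It follows that any union $W$ of components of $Z^+$, or of $Z^-$, satisfies $N_t(W)\ge K|W|$.

Let $U$ be the union of all components of $Z^+$ and of $Z^-$ that meet or are adjacent to $F_h$. Then $N_t(U)\ge K|U|/2=2L|U|$. The set $A=F_h\cup U$ is finite and connected, and contains $v_h$. Its vertices outside $U$ lie on the leg or at the ends of the two search paths, so there are at most $T+3\le4T$ of them. Therefore
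$$N_t(A)\ge2L|A|-8LT .$$
By the definition of $Y_h$, we also have $N_t(A)+R_t(u)\le Y_h+L|A|$ for every $u\in A$. Combining the two inequalities gives
$$L|A|\le Y_h+8LT,\qquad N_t(A)+R_t(u)\le2Y_h+8LT .$$

The first of these bounds $|F_h|$. Now let $u\in F_h$ lie in the footprint of a hop at time $t$. If $u$ is on its leg, then its robot is counted by $R_t(u)$. Otherwise $u$ is on the search path of one of its stays. The vertex of that stay is then $u$ or belongs to $U$, so the robot is counted by $N_t(A)$. A robot has at most one hop at time $t$, which completes the proof. ∎

Let $n_h$ be the least integer $n$ such that $|F_h|\le nT$ and every vertex of $F_h$ lies in at most $nT$ footprints of hops with time $t_h$. By Lemma II.10, $n_h\le C(1+Y_h/T)$. Since $(1+x)^3\le C2^{x/8}$ for $x\ge0$, and $p\le T$, we obtain
$$n_h^{3p}\le C^p\,2^{Y_h/8}.\tag{10}$$

#### 3) Execution

Two hops *conflict* if their footprints contain near vertices. In particular, every hop conflicts with itself. Let $\lambda_h$ be the largest power of two such that $4\lambda_h\le w_h$, and $4\lambda_h\le|t_h-t_{h'}|$ for every conflicting hop $h'$ with $t_{h'}\ne t_h$.

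Group together the hops that have the same triple $(t,\lambda,n)=(t_h,\lambda_h,n_h)$. Give this group the interval
$$I_{\lambda,n}=\Big[\frac\lambda2+\frac{\lambda}{2(n+1)},\ \frac\lambda2+\frac\lambda{2n}\Big]\subset\Big(\frac\lambda2,\lambda\Big].$$
It has length at least $\lambda/(4n^2)$, and different pairs $(\lambda,n)$ give intervals with disjoint interiors. The group performs two rounds, each with parameter $nT$.

- During $t-I_{\lambda,n}$, each of its robots that occupies a bay moves to the paired exit.
- During $t+I_{\lambda,n}$, each of its robots travels along a simple path in $F_h$. It starts from that exit, or from its start spot on a first hop. It ends at the bay of its next stay, or at its goal spot on a last hop.

**Lemma II.11.** *These rounds form a $\kappa$-separated motion that delivers every long mover during $[-3,16]$.*

*Proof.* Conflicting hops with different times have disjoint *windows* $[t_h-\lambda_h,t_h+\lambda_h]$. Different rounds with the same $t$ use intervals with disjoint interiors. So rounds that overlap in time never use near vertices. In particular, the buffers that a round needs are vacant when it starts.

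Consecutive hops of one robot share a search path, so they conflict and are executed in the right order. Each robot is therefore at the expected spot when its round begins.

It remains to check the targets. A bay assigned to a stay $[t,t')$ is entered after $t$ and left before $t'$, and stays sharing a bay are disjoint. An exit is occupied only during the window of a hop that uses it. Two such hops end different stays in the same bay, so they conflict and have different times. Their windows are thus disjoint. Each start spot and each goal spot is used by at most one robot. So in every round the targets are distinct and vacant, and Lemma II.7 applies. ∎

#### 4) Energy

**Lemma II.12.** *The energy of this motion satisfies $\mathbb E\,\mathcal E\le C^pM^p$.*

*Proof.* In the rounds of a group, speeds are at most $Cn^3T/\lambda$, and the total distance is at most $CnT$ per hop. By (1) and (10),
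$$\mathcal E\le C^p\sum_h2^{Y_h/8}\,T^p\lambda_h^{1-p}.$$

For each $h$ there is a conflicting hop $h'$ such that
$$|t_h-t_{h'}|<w_h\quad\text{and}\quad\lambda_h\ge w_{h'}/8.\tag{11}$$
Indeed, if no conflicting hop satisfies $0<|t_h-t_{h'}|<w_h$, take $h'=h$. Otherwise take such a hop closest in time. The time difference is a nonzero multiple of $\min\{w_h,w_{h'}\}$ and is less than $w_h$. Hence it is at least $w_{h'}$, and (11) follows. We charge $h$ to $h'$.

If $h$ and $h'$ conflict, Lemma II.10 gives
$$\rho(v_h,v_{h'})\le|F_h|+|F_{h'}|\le(Y_h+Y_{h'})/L+16T .$$
Since $2^{L/16}\ge\Lambda$, this implies $1\le C^p\,2^{(Y_h+Y_{h'})/16}\Lambda^{-\rho(v_h,v_{h'})}$. Therefore
$$\mathcal E\le C^p\sum_{h'}T^pw_{h'}^{1-p}\sum_{h:\ |t_h-t_{h'}|<w_h}\Lambda^{-\rho(v_h,v_{h'})}\big(2^{Y_h/2}+2^{Y_{h'}/2}\big).$$

Split the double sum according to the robots making $h$ and $h'$, and condition on their draws. These draws determine everything except $Y_h$ and $Y_{h'}$. By Lemma II.9, the last factor has conditional expectation at most $C^p$.

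Next, condition only on the robot making $h'$, and fix a vertex $v$. By Lemma II.9, the other robots make at most $CT$ hops with $v_h=v$ and $|t_h-t_{h'}|<w_h$, in expectation. The robot itself makes at most $C$. Summing over $v$ by (3), and using $T\le2^p$, we find
$$\mathbb E\,\mathcal E\le C^p\,\mathbb E\sum_{h'}T^pw_{h'}^{1-p}.$$

Each vertex of $P_i$ is $v_{h'}$ for at most $C$ hops of robot $i$. So (9) and (5) give
$$\mathbb E\,\mathcal E\le C^p\sum_i\mathbb E\sum_{v\in P_i}\big(D_i^{p-1}+\omega(v)^{p-1}\big)\le C^p\Big(\sum_iD_i^p+\sum_vc(v)\,\omega(v)^{p-1}\Big)\le C^pM^p.\qquad∎$$

*Proof of Theorem II.2.* Lemma II.4 gives the right-hand inequality in (2). Step 2 has length at most $d_p(a,b)$, and step 3 has length at most $CM$ by Lemma II.8. Step 4 has expected length at most $CM$ by Lemmas II.11 and II.12, (1), and Jensen's inequality. Since $M\le4\Phi_p$ for the routing of step 1, the left-hand inequality and the approximation guarantee follow.

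Suppose $V$ is finite. The convex program has polynomial size and can be solved to within a factor $2$ in polynomial time. Flow decomposition gives polynomially many paths. The quantities $D_i$, $\omega$ and $1/\tau_i$ are at most $C|V|$, and so is $T$ when long movers exist. Hence there are polynomially many stays and hops, and each delay is needed only to $O(\log|V|)$ bits. Parking and the computation of $n_h$ and $\lambda_h$ are direct searches; the variable $Y$ is used only in the analysis. The rounds and the local lemma take expected polynomial time. ∎

## III. Applications

### A. When collisions cost a bounded factor

In this subsection, $X$ is complete and satisfies Assumptions 1(1)–(2) with $r_0=\operatorname{diam}X\in(0,\infty]$. In particular, $\mu$ is doubling and closed balls are compact. We write $\langle f\rangle_B$ for the average of $f$ over $B$.

**Definition III.1.** The space $X$ has *bounded stretch at $p$* if there are $S,C'\ge1$ such that $\mathrm{Opt}_p\le C'd_p(a,b)$ for all $m$, all $\delta$, and all $S\delta$-separated $a,b\in X^m$.

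A function $g$ is an *upper gradient* of $u$ if $|u(x)-u(y)|\le\int_\gamma g$ for every rectifiable curve $\gamma$ from $x$ to $y$. The space supports a *$q$-Poincaré inequality* if there are $C_P,\sigma\ge1$ such that
$$\big\langle|u-\langle u\rangle_B|\big\rangle_B\le C_P\,r\,\langle g^q\rangle_{\sigma B}^{1/q}$$
for every ball $B$ of radius $r$, every Lipschitz $u$, and every bounded continuous upper gradient $g$ of $u$. In complete doubling spaces this agrees with the other standard definitions [17, Theorem 2]. Keith and Zhong [18] proved that in such spaces a $q$-Poincaré inequality with $q>1$ implies a $q_0$-Poincaré inequality for some $1\le q_0<q$.

**Theorem III.2.** *Let $X$ be as above.*

1. *$X$ has bounded stretch at $p=1$.*
2. *For $1<p\le\infty$ and $1/p+1/q=1$, $X$ has bounded stretch at $p$ if and only if it supports a $q$-Poincaré inequality.*
3. *If $X$ supports a $1$-Poincaré inequality, then the same $S$ and $C'$ work for all $1\le p\le\infty$.*

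Obtaining families of curves from a Poincaré inequality by duality is a known technique [17], [19]. Theorem II.2 is what turns such families into collision-free motion.

*Proof of bounded stretch.* Take $S=10/\kappa$. We may assume $m\ge2$, so that Assumptions 1 hold, and we rescale to $s=1$. Write $d_i=d(a_i,b_i)$. For $p=1$, apply Lemma II.3 to geodesics. This gives $\|c\|_1=\|D\|_1\le2d_1(a,b)$, and Theorem II.2 proves (1).

Now assume a $q$-Poincaré inequality, and allow constants to depend on it. Take $q_0=1$ if the $1$-Poincaré inequality holds. Otherwise take $q_0<q$ from [18]. We claim that for every finitely supported $g:V\to[0,\infty)$ with $\|g\|_q\le1$, there are paths $P_i$ for the movers with
$$|P_i|\le Cd_i,\qquad\sum_i\sum_{v\in P_i}g(v)\le C\,d_p(a,b).\tag{12}$$
Only finitely many paths satisfy the first condition. So the minimax theorem turns the claim into a routing with $\|D\|_p+\|c\|_p\le Cd_p(a,b)$, and Theorem II.2 applies.

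To prove the claim, let $\phi$ be continuous and nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
$$\hat g=\sum_vg(v)\,\phi(d(\cdot,v)),\qquad\tilde g=\sum_vg(v)\,\mathbf 1_{B(v,7)},\qquad\mathcal A_rf(x)=\langle f^{q_0}\rangle_{B(x,r)}^{1/q_0}.$$
Then $\|\tilde g\|_{L^q}\le C$, and
$$\mathcal A_r\hat g(x)\le C\,\mathcal A_{2r}\tilde g(y)\quad\text{for all }r>0\text{ and }y\in B(x,1).\tag{13}$$
For $r\ge1$ this follows from doubling. For $r<1$, the number $\sum_{v\in B(x,4)}g(v)$ bounds $\hat g$ from above on $B(x,r)$ and bounds $\tilde g$ from below on $B(y,2r)$.

For a mover $i$, define
$$I_i(x)=\sum_{k\in\mathbb Z:\ 2^k\le4d_i}2^k\mathcal A_{\sigma2^k}\hat g(x),\qquad\varepsilon_i=\frac{I_i(a_i)+I_i(b_i)+1/m}{d_i}.$$
Let $u(x)$ be the infimum of $\int_\gamma(\hat g+\varepsilon_i)$ over curves from $a_i$ to $x$. This function is Lipschitz and has upper gradient $\hat g+\varepsilon_i$.

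Compare the averages of $u$ on successive dyadic balls about $a_i$, and likewise about $b_i$. Join the two chains through $B(b_i,2^{k-1})\subset B(a_i,2^k)$, where $2d_i\le2^k<4d_i$. The $q_0$-Poincaré inequality gives $u(b_i)\le C\varepsilon_id_i$. So some curve from $a_i$ to $b_i$ has length at most $Cd_i$ and $\int_\gamma\hat g\le C\varepsilon_id_i$. Its path from Lemma II.3 satisfies $|P_i|\le Cd_i$ and $\sum_{v\in P_i}g(v)\le C\varepsilon_id_i$.

It remains to show $\sum_iI_i(a_i)\le Cd_p(a,b)$, the sum over the goals being identical. The balls $B(a_i,1)$ are disjoint and have measure comparable to $1$.

If $q_0<q$, then (13) gives $I_i(a_i)\le Cd_i\,(\mathcal M\tilde g^{q_0})^{1/q_0}$ throughout $B(a_i,1)$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Hölder's inequality and the boundedness of $\mathcal M$ on $L^{q/q_0}$ [20] give the bound.

If $q_0=1$, we argue uniformly in $p$. Let $E_k$ be the union of the balls $B(a_i,1)$ over movers with $4d_i\ge2^k$. Put $r_k=\sigma2^{k+1}$ and
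$$f_k(z)=\int_{E_k\cap B(z,r_k)}\frac{d\mu(y)}{\mu(B(y,r_k))},\qquad f=\sum_k2^kf_k .$$
Then $0\le f_k\le C$ and $\int f_k=\mu(E_k)$. By (13) and Fubini's theorem, $\sum_iI_i(a_i)\le C\int\tilde gf\le C\|f\|_{L^p}$. For $p=\infty$ we have $f\le C\max_id_i$. For $p<\infty$,
$$f^p\le p\sum_k2^kf_k\Big(\sum_{j\le k}2^jf_j\Big)^{p-1}\le C^p\sum_k2^{kp}f_k ,$$
so $\int f^p\le C^p\sum_id_i^p$. This proves (12), and with it (3) and one direction of (2).

*Proof of the converse.* Assume bounded stretch at $p>1$, and allow constants to depend on $p$, $S$ and $C'$. Fix a ball $B$ of radius $r$, and functions $u$ and $g$ as in the definition. For small $\varepsilon$, let $a_1,\dots,a_m$ be a maximal $\varepsilon$-separated subset of $B$. Then $m\varepsilon^Q$ is comparable to $\mu(B)$. Put $\delta=\varepsilon/S$ and $\sigma=1+8C'$. Let $G$ be the supremum of $(\sum_{z\in Z}g(z)^q)^{1/q}$ over $\delta$-separated sets $Z\subset\sigma B$.

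Let $b$ be any permutation of $a$. Any $n$ of the robots, considered alone, have a plan of length at most $4C'rn^{1/p}$. In this plan at least half of them travel at most $8C'r$, and so stay in $\sigma B$. If $p=\infty$, all of them do. For these robots, Hölder's inequality at each time gives
$$\sum|u(a_i)-u(b_i)|\le\int\sum g(\gamma_i)\,|\gamma_i'|\,dt\le4C'rn^{1/p}G .$$
Remove them and repeat with the rest. The bounds decrease geometrically, so the sum over all $m$ robots is at most $Crm^{1/p}G$. Averaging over the cyclic permutations gives
$$\frac1{m^2}\sum_{i,j}|u(a_i)-u(a_j)|\le Cr\,(G^q/m)^{1/q}.$$

Assign each point of $B$ to some $a_i$ within distance $\varepsilon$. Each $a_i$ receives measure at most $C\mu(B)/m$. So $\langle|u-\langle u\rangle_B|\rangle_B$ is at most $C$ times the left side, plus $2\varepsilon\operatorname{Lip}(u)$. The balls of radius $\delta/2$ about the points of $Z$ are disjoint, and $g$ is uniformly continuous on bounded sets. Hence $\limsup_{\varepsilon\to0}G^q/m\le C\langle g^q\rangle_{2\sigma B}$. Letting $\varepsilon\to0$ gives the $q$-Poincaré inequality. ∎

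**Remark III.3.** By Hölder's inequality and [18], the set of $p$ with bounded stretch is $\{1\}$, or $[1,p_*)$ for some $1<p_*\le\infty$, or $[1,\infty]$. For example, two closed planar quadrants meeting only at their corner support a $q$-Poincaré inequality exactly when $q>2$ [21, Appendix A]. This space has bounded stretch exactly when $p<2$.

### B. Euclidean and Reeds–Shepp fleets

The $1$-Poincaré inequality holds in $\mathbb R^n$ and in Carnot groups [20], [22]. So when the dimension exceeds $1$, well-separated fleets in these spaces satisfy $\mathrm{Opt}_p\le Cd_p(a,b)$, with one constant for all $p$ and $m$.

Cars need a short extra argument, because their collisions depend on location and not on the full pose. Consider Reeds–Shepp cars of turning radius $R$ in the empty plane. Say that two cars collide if their locations are less than $\delta$ apart. Let $d_p^{RS}$ be the $\ell^p$ combination of the Reeds–Shepp distances, as in [1].

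**Corollary III.4.** *There are absolute constants $S$ and $C$ with the following property. If the starting locations are $S\delta$-separated, and so are the goal locations, then for every $1\le p\le\infty$ there is a collision-free Reeds–Shepp plan of length at most $C(1+R/\delta)\,d_p^{RS}(a,b)$.*

*Proof.* Run the construction in $\mathbb R^2$ with robot size $2\delta$, using the routing from Theorem III.2(3). Planar distance is at most Reeds–Shepp distance. Turning in place through an angle $\theta$ is a curve of length at most $R|\theta|$ in the Reeds–Shepp metric [23].

In step 2, a non-mover whose Reeds–Shepp distance is less than $3s$ follows a Reeds–Shepp geodesic. Every other non-mover turns, drives straight, and turns to its goal heading. Movers turn and drive straight. This step costs at most $C(1+R/\delta)\,d_p^{RS}(a,b)$.

In each later move, a car turns in place before driving, and cars that step aside restore their headings afterwards. This multiplies the speed and distance bounds of Lemma II.6 by at most $C(1+R/\delta)$. At the end, all movers turn simultaneously to their goal headings. This costs at most $C(R/\delta)\,d_p^{RS}(a,b)$.

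Finally, subdivide time finely and join consecutive poses by simultaneous constant-speed Reeds–Shepp geodesics. This removes the turns in place, does not increase the length, and keeps the locations $\delta$-separated. ∎

### C. Fleets in the Sierpinski gasket

Give the unit gasket its intrinsic metric, so that $Q=\log3/\log2$. A complete Ahlfors-regular space that supports a Poincaré inequality and embeds bi-Lipschitzly in a Euclidean space has integer dimension [24, §14]. So by Theorem III.2, the gasket has bounded stretch only at $p=1$. Theorem II.2 still applies, and at $p=2$ it gives the exact order of the worst-case cost.

We use standard facts about the level-$n$ gasket graph [25]. With unit resistors, the resistance between any two vertices is at most $C(5/3)^n$. Let $u$ be the harmonic function with values $-1,1,0$ at the left, right and top corners. The sum of its squared oscillations over the level-$n$ cells is at most $C(3/5)^n$. It is odd under left–right reflection, and $u\le-2/5$ on the level-$2$ cell at the left corner.

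**Proposition III.5.** *Let $n\ge2$ and $10s=2^{-n}$. The largest value of $\mathrm{Opt}_2$ over problems in the gasket satisfying Assumptions 1 is comparable to $(15/4)^{n/2}$, although all these problems have $d_2(a,b)\le C3^{n/2}$.*

*Proof.* Each level-$n$ cell contains a bounded number of starts and goals. Hence $m\le C3^n$, which bounds $d_2(a,b)$. By Theorem II.2, it suffices to show that the largest $\Phi_2$ is comparable to $15^{n/2}$.

For the upper bound, send each mover to the top corner of its level-$n$ cell, and then to the top corners of the successive parent cells. Reverse this procedure to reach its goal. Between the top corner of a level-$k$ cell and that of its parent, use a random path distributed according to the unit electrical current in the parent's level-$n$ graph.

This current has $\ell^2$ norm at most $C(5/3)^{(n-k)/2}$ and is used by at most $C3^{n-k}$ robots. Different parents share no edges. So level $k$ contributes edge congestion of $\ell^2$ norm at most
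$$C\,3^{k/2}\,3^{n-k}\,(5/3)^{(n-k)/2}=C\,3^{n/2}\,5^{(n-k)/2}.$$
By the Cauchy–Schwarz inequality, it contributes at most $C5^{(n-k)/2}$ edges to each expected path length. Summing over $k$ and applying Lemma II.3 gives $\Phi_2\le C15^{n/2}$.

For the lower bound, put a robot at the top corner of every level-$n$ cell, and send it to its mirror image. At least $3^{n-2}$ robots are movers with $|u(a_i)-u(b_i)|\ge4/5$. Let $g(v)$ be the oscillation of $u$ on the closed ball of radius $3s$ about $v$. Then $\|g\|_2\le C(3/5)^{n/2}$. Every path for one of these movers satisfies $2\sum_{v\in P_i}g(v)\ge4/5$. So every routing has $\|c\|_2\|g\|_2\ge3^n/C$, and therefore $\Phi_2\ge15^{n/2}/C$. ∎

## IV. Summary and Conclusions

For well-separated fleets in a geodesic space that is Ahlfors regular of dimension $Q>1$ on small scales, the optimal $\ell^p$ cost is comparable to displacement plus congestion plus dilation. The constants are independent of $p$ and of the number of robots. A plan of this quality can be computed from a single-robot roadmap in expected time polynomial in its size. When the space is complete and regular at all scales, and $p>1$, the conjugate Poincaré inequality decides whether congestion can dominate displacement by an unbounded factor.

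The constants are large, and so is the required separation; we have not tried to optimize either. The planner is a constant-factor approximation and is not asymptotically optimal. Two questions remain. The first is whether the light separation assumptions of [5] allow a similar guarantee for $1<p<\infty$. The second is whether, in Euclidean space, one plan can be within a constant factor of optimal for all $p$ at once. Our plan depends on $p$ through the routing, the speed field and the spacing of the stops.

## References

[1] A. Lukyanenko and D. Soudbakhsh, "Probabilistic motion planning for non-Euclidean and multi-vehicle problems," arXiv:2108.03191.

[2] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robot. Res.*, vol. 30, 2011.

[3] K. Solovey, L. Janson, E. Schmerling, E. Frazzoli, and M. Pavone, "Revisiting the asymptotic optimality of RRT\*," *Proc. ICRA*, 2020.

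[4] J. Hopcroft, J. Schwartz, and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the warehouseman's problem," *Int. J. Robot. Res.*, vol. 3, 1984.

[5] P. K. Agarwal, T. Geft, D. Halperin, and E. Taylor, "Multi-robot motion planning for unit discs with revolving areas," arXiv:2210.00123.

[6] I. Solomon and D. Halperin, "Motion planning for multiple unit-ball robots in $\mathbb R^d$," *Proc. WAFR*, 2018.

[7] T. Farhana, O. Filtser, and S. Goldshtein, "Unlabeled multi-robot motion planning with improved separation trade-offs," arXiv:2603.19502.

[8] E. Demaine, S. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, 2019.

[9] S. Fekete, R. Kosfeld, P. Kramer, J. Neutzner, C. Rieck, and C. Scheffer, "Coordinated motion planning: Multi-agent path finding in a densely packed, bounded domain," arXiv:2409.06486.

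[10] F. T. Leighton, B. Maggs, and S. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[11] F. T. Leighton, B. Maggs, and A. Richa, "Fast algorithms for finding O(congestion + dilation) packet routing schedules," *Combinatorica*, vol. 19, 1999.

[12] T. Rothvoß, "A simpler proof for O(congestion + dilation) packet routing," arXiv:1206.3718.

[13] A. Srinivasan and C.-P. Teo, "A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria," *SIAM J. Comput.*, vol. 30, 2001.

[14] E. Bampis, A. Kononov, D. Letsios, G. Lucarelli, and M. Sviridenko, "Energy efficient scheduling and routing via randomized rounding," arXiv:1403.4991.

[15] S. Schiffer and M. Zizza, "On incompressible flows in discrete networks and Shnirelman's inequality," arXiv:2410.01576.

[16] R. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

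[17] S. Keith, "Modulus and the Poincaré inequality on metric measure spaces," *Math. Z.*, vol. 245, 2003.

[18] S. Keith and X. Zhong, "The Poincaré inequality is an open ended condition," *Ann. of Math.*, vol. 167, 2008.

[19] E. Durand-Cartagena, S. Eriksson-Bique, R. Korte, and N. Shanmugalingam, "Equivalence of two BV classes of functions in metric spaces, and existence of a Semmes family of curves under a 1-Poincaré inequality," *Adv. Calc. Var.*, vol. 14, 2021.

[20] J. Heinonen, *Lectures on Analysis on Metric Spaces*. Springer, 2001.

[21] A. Björn and J. Björn, *Nonlinear Potential Theory on Metric Spaces*. European Mathematical Society, 2011.

[22] D. Jerison, "The Poincaré inequality for vector fields satisfying Hörmander's condition," *Duke Math. J.*, vol. 53, 1986.

[23] H. Sussmann and G. Tang, "Shortest paths for the Reeds–Shepp car: A worked out example of the use of geometric techniques in nonlinear optimal control," Rutgers report SYCON-91-10, 1991.

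[24] J. Cheeger, "Differentiability of Lipschitz functions on metric measure spaces," *Geom. Funct. Anal.*, vol. 9, 1999.

[25] R. Strichartz, *Differential Equations on Fractals*. Princeton University Press, 2006.
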